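# THE PRICE OF A PROOF: CERTIFYING DENSITY-BASED CLUSTERING WITH AN OPTIMAL COMPETITIVE RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact density-based clustering rests on a negative statement: no two core points in different clusters are close. In a general metric space, one proves this by evaluating some distances and bounding the others with the triangle inequality. Some datasets need all pairwise distances, while others have short proofs that a given search structure may fail to find. We show that a single algorithm profits from every sufficiently short proof. If $C\ge N$ distances certify the exact HDBSCAN hierarchy of $N$ points, the algorithm computes and certifies this hierarchy, including the core distances, with $\tilde O(NC^{2/3})$ expected distance evaluations. It works in every metric space, does not know $C$, and never errs. The bound is tight at both ends of its range. Some inputs with certificates of linear size require $\Omega(N^{5/3})$ evaluations, and some with certificates of size $\tilde O(N^{3/2})$ require $\tilde\Omega(N^2)$. Both lower bounds hold in bounded doubling dimension, even if the exact tree is supplied and only one clustering has to be checked. The optimal competitive ratio of exact density-based clustering is therefore $N^{2/3}$, up to logarithmic factors. Our bounds count distance evaluations, not running time.

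## 1 INTRODUCTION

Density-based clustering reads a hierarchy of clusterings from a minimum spanning tree (MST) under the mutual-reachability distance (Campello et al., 2013). Large datasets are usually clustered with an approximate tree. Anonymous (2026) shows how to certify the result: such a tree can only split exact clusters, so it suffices to rule out missing edges between clusters. That work also repairs failed clusterings and extends the check to the hierarchy. Its searches are quadratic in the worst case, and they need exact core distances.

In a general metric space, the worst case cannot be improved. If all distances are equal except for one smaller distance, an algorithm has to find that pair. The useful question concerns the individual dataset. Every exact metric index leaves behind a *certificate*, a set of evaluated distances from which the triangle inequality excludes the remaining pairs. The size $C$ of the smallest certificate is the cost of the best conceivable index for the dataset, including its construction.

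Finding a certificate is a different matter from having one. Its bounds may follow long paths through points that are unrelated to the pair being excluded. Its edges are hidden among quadratically many pairs, and an evaluated pair does not reveal whether it is one of them. We know of no earlier subquadratic guarantee in terms of $C$, even for $C=O(N)$.

We ask how close one algorithm can come to $C$ on every dataset. The answer is a factor of $N^{2/3}$. Moreover, certificates guarantee a polynomial saving over all pairs when they are polynomially smaller than $N^{3/2}$, and this exponent cannot be raised.

The key observation is that a small certificate has a short description. If a pair often receives an unexpectedly strong bound from the certificate, evaluating the pair reveals information about that description. This can happen only a limited number of times, after which the bounds are predictable. Prediction alone can fail near the ends of a path, where one unknown distance serves many pairs. We show that random samples confine these distances to lists that are short enough for prediction to succeed.

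Our contributions are:

- A check and repair, at one threshold or for a whole tree, with $\tilde O(NC^{2/3})$ evaluations (Theorem 1).
- The same bound for computing the exact hierarchy without any tree or core distances as input (Theorem 2).
- Lower bounds that match for $C\approx N$ and $C\approx N^{3/2}$ and determine the competitive ratio (Theorem 3 and Corollary 1).

## 2 PRELIMINARIES

Let $X$ be a set of $N$ points with a metric $d$; distinct points may have distance zero. An algorithm learns $d$ by evaluating one pair at a time. Distances lie in a known set $\mathcal D$ of at most $2^b$ numbers, for example the $b$-bit floating-point numbers. The notation $\tilde O$ hides a fixed polynomial in $b$ and $\log N$.

**Exact hierarchy.** For $1\le\mu<N$, let $\kappa(x)$ be the $\mu$-th smallest distance from $x$ to the other points, and put $w(x,y)=\max\{\kappa(x),\kappa(y),d(x,y)\}$. Let $\mathrm{dc}(x,y)$ be the largest weight on the path from $x$ to $y$ in an MST under $w$. We call $xy$ a *link* if $d(x,y)\le \mathrm{dc}(x,y)$. The links are exactly the edges that occur in some MST, and they include every pair with $d(x,y)\le\kappa(x)$. The *hierarchy problem* asks for all links and their distances. These determine the core distances and the clustering at every threshold, without a tie rule.

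**Threshold problems.** A *threshold problem* gives a set $U$ of pairs with thresholds $t(x,y)\ge0$, and asks for the pairs with $d(x,y)\le t(x,y)$. Both checks of Anonymous (2026) have this form. For the check at $\varepsilon$, the set $U$ consists of the pairs of core points in different clusters, and $t=\varepsilon$. For the check of a whole tree $\widehat T$, it consists of the pairs whose core distances are both below $\mathrm{dc}_{\widehat T}(x,y)$, and $t(x,y)$ is the largest element of $\mathcal D$ below this value.

**Certificates.** For a set $H$ of pairs, let $d_H$ be the shortest-path distance in $H$. The triangle inequality gives $d\ge L_H$, where

$$L_H(x,y)=\max\Big\{0,\ \max_{uv\in H}\big[d(u,v)-d_H(x,u)-d_H(v,y)\big]\Big\} \tag{1}$$

and both orientations of $uv$ are allowed (cf. Shasha & Wang, 1990). The set $H$ is a *certificate* if every pair of $U$ belongs to $H$ or satisfies $L_H>t$. For the hierarchy problem, we take all pairs and $t=\mathrm{dc}$. Let $C$ be the size of a smallest certificate, or $N$ if that is larger.

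**Proposition 1 (certificates are necessary).** *Suppose that an algorithm for either problem is correct on every metric and evaluates the pairs that it outputs. Then the pairs evaluated in any run form a certificate.*

Including tied edges in the output matters for this comparison. With $O(N)$ distances, one can prove that all distances between two groups are at least $r$ while a single hidden pair attains $r$. A proof for one MST can name that pair, but an algorithm needs $\Omega(N^2)$ evaluations to find it.

## 3 FINDING A CERTIFICATE

All proofs are in Section A. Put $K=\lceil K_0(b+\log_2N)^2\rceil$ for a sufficiently large absolute constant $K_0$.

### 3.1 Excluding most pairs

**Proposition 2 (competing with an unknown certificate).** *Given $m$ ordered pairs with thresholds $t\ge0$ and an integer $C\ge N$, a randomized algorithm evaluates a set $F$ of $K^{O(1)}NC^{2/3}$ pairs with the following property. For every metric and every fixed set $H$ of at most $C$ pairs, with probability at least $1-e^{-K/2}$, at most $10m/K$ of the given pairs satisfy $L_H>t\ge L_F$.*

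To see where the exponent comes from, put $s=C^{1/3}$ and ignore powers of $K$. We can afford all distances from $s^2$ points. After choosing these well, a remaining pair has on average at most $S=N/s^2$ *pivots*, that is, points whose distances would exclude it. We can also afford $R=N/s$ evaluations per edge of $H$, which reduces the probability of an unexpected bound to $1/R$ per pair. Each point then has about $s$ unexpected bounds. They matter only if each serves a $1/s$ fraction of that point's pairs. We confine the pivots involved to lists of size $sS$ per pair, and $sS=R$ is just short enough.

### 3.2 Check and repair

**Theorem 1 (threshold problems).** *There is an algorithm that always solves a threshold problem correctly, returns a certificate, and makes $\tilde O(NC^{2/3})$ evaluations in expectation. It does not need to know $C$.*

The algorithm lists all missing edges. An empty list certifies the clustering, and adding the listed edges repairs it.

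### 3.3 The whole hierarchy

**Theorem 2 (exact hierarchy).** *For every $\mu$, there is an algorithm that always solves the hierarchy problem correctly, returns a certificate, and makes $\tilde O(NC^{2/3})$ evaluations in expectation. It does not need to know $C$, and the hidden factor does not depend on $\mu$.*

Here the thresholds are unknown. We find the core distances, and then the edges of each Borůvka round, by simultaneous binary searches. If Proposition 2 fails to exclude the pairs of a point or component, its current threshold is usually too large.

## 4 LOWER BOUNDS

**Theorem 3 (certificates can be hidden).** *Fix $\mu$, let $n$ be sufficiently large, and put $N=4n+3$. Consider an algorithm that receives the exact core distances, a spanning tree with exact weights and a threshold $\varepsilon$. Suppose that it decides, with error probability at most $1/3$, whether the tree gives the exact clustering at $\varepsilon$.*

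*(a) If $k^2$ divides $n$ and $k^3\le n$, it makes $\Omega(N^2/k)$ expected evaluations on some input with $C=O(N^2/k^3)$.*

*(b) It makes $\Omega(N^2/\log N)$ expected evaluations on some input with $C=O(N^{3/2}\sqrt{\log N})$.*

*The bounds on $C$ hold for the check and for the hierarchy problem. On these inputs, the given tree is an exact MST, the distances are integers of size $O(N)$, and the doubling dimension is bounded by an absolute constant.*

In (a), every small class of points has one useful pivot, hidden among $n$ candidates. In (b), every relevant pair has useful pivots, but each pivot serves a random set of pairs.

**Corollary 1 (competitive ratio).** *For integer distances of polynomial size and fixed $\mu$, the best worst-case ratio of expected evaluations to $C$ is $\tilde\Theta(N^{2/3})$, both for checking a clustering and for computing the hierarchy.*

The upper bound follows from $C\ge N$, and the lower bound is (a) with $n=k^3$. Furthermore, a general bound $\tilde O(N^\alpha C^\beta)$ with $\beta\ge0$ must satisfy $\alpha+\beta\ge5/3$ and $\alpha+3\beta/2\ge2$. No bound of this form improves on $NC^{2/3}$ anywhere in the range $N\le C\le N^{3/2}$.

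## 5 RELATED WORK

**Exact search.** Known subquadratic guarantees assume specific structure, such as bounded expansion (Beygelzimer et al., 2006), separated clusters (Mason et al., 2019), or three-dimensional coordinates (Cheng, 2026). Kerber & Nigmetov (2019) also count only distance evaluations and study approximate answers. Our assumption is necessary for any always-correct method in general metrics to be economical on the input.

**Certificates.** Hetland (2020) identifies the optimal cost of one range query, given all distances within the dataset, with a domination number. Closest in aim are Dragan et al. (2025), who turn small certificates into subquadratic algorithms for the radius, diameter and eccentricities of a graph. Their certificates are sets of vertices with all their distances, whereas ours are arbitrary sets of pairs. Kannan et al. (2018) compare reconstruction and verification by pairwise distance queries in unweighted graphs of bounded degree.

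**Techniques.** Sampling pivots for pairs that have many is standard for directed spanners (Berman et al., 2013), and Lemma 1 follows the pattern of parallel set cover (Berger et al., 1994). We use the minimax principle (Yao, 1977), an entropy budget with posterior sampling (Russo & Van Roy, 2016), and the calibration of Bayesian forecasts (Dawid, 1982). The new step is the analysis of the paths in Lemma 2.

## 6 LIMITATIONS AND CONCLUSION

The results concern the number of evaluations. Our main subroutine is a strategy in a finite game. It is computable, but we give no polynomial-time implementation, and the hidden factors are large. The lower bounds do not cover algorithms that exploit Euclidean coordinates. For $C$ strictly between $N$ and $N^{3/2}$, our upper and lower bounds leave a gap.

Within this model, the competitive ratio is settled up to logarithmic factors. A hierarchy with a linear-size proof can always be found and proved with $\tilde O(N^{5/3})$ evaluations, and knowing the answer in advance does not improve this exponent.

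## A PROOFS

### A.1 Setup

*Proof of Proposition 1.* Let $H$ be the evaluated set, and suppose that $xy\in U\setminus H$ has $L_H(x,y)\le t(x,y)$. Add $xy$ to $H$ with length $L_H(x,y)$. By (1) and $L_H\le d_H$, every edge of this graph is a shortest path between its ends. Its shortest-path distance, truncated at a large constant, is a metric $d'$ that agrees with $d$ on $H$.

The same run occurs on $d'$ and omits $xy$, although $d'(x,y)\le t(x,y)$. This is an error for a threshold problem. For the hierarchy problem, a correct output determines $\mathrm{dc}$, so $\mathrm{dc}$ is the same for both metrics and $xy$ is an omitted link. □

**Concentration.** Let $Z_1,\dots,Z_r\in[0,h]$ be adapted to a filtration, and let $\bar Z$ be the sum of their conditional expectations given the past. Except with probability $2e^{-K}$,

$$\bar Z/2-hK\ \le\ \sum_iZ_i\ \le\ 2\bar Z+hK. \tag{2}$$

Indeed, scale to $h=1$. Since $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$, both $\exp(\sum Z_i-2\bar Z)$ and $\exp(\bar Z/2-\sum Z_i)$ have expectation at most one.

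We write *w.o.p.* (with overwhelming probability) for a failure probability of $N^{O(1)}e^{-K}$. Such failures change the expectation of a polynomially bounded count by less than one. Constants in $O(\cdot)$ do not depend on $K_0$.

**A directed version.** Let $V$ have $n\le10N$ vertices. A *length function* $\ell:V^2\to\mathbb R\cup\{\infty\}$ satisfies $\ell(v,v)=0$ and the triangle inequality, and takes values in a known set of size at most $2^{b+2}$. Lengths may be negative, but cycles cannot be. A query reveals the length of one arc. *Scanning* a vertex queries all arcs into and out of it. For an arc set $H$, let $\ell_H\ge\ell$ be the shortest-path length in $H$.

A *demand* is a pair $(x,y)$ of distinct vertices, its *source* and *sink*, with a real threshold $t(x,y)$. The set $H$ *serves* it if $\ell_H(x,y)<t(x,y)$. Its pivots are

$$\mathrm{Piv}(x,y)=\{v:\ell(x,v)+\ell(v,y)<t(x,y)\}.$$

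Every vertex of a serving path is a pivot, and scanning a pivot serves the demand.

### A.2 Removing popular pivots

**Lemma 1.** *Given $m$ demands and $A\ge16K$, one can make queries and delete demands served by the queried arcs such that, w.o.p., there are $O(K^2n(1+m/A))$ queries and every vertex is a pivot of at most $A$ remaining demands.*

*Proof.* Put $V_0=V$. In round $j=0,\dots,\lceil\log_2n\rceil$, scan each vertex of $V_j$ independently with probability $\pi_j=\min\{1,2^j/n\}$, and delete the demands with a scanned pivot. Then sample each remaining demand with probability $16K/A$ and learn its pivots by scanning its two ends. Let $V_{j+1}$ consist of the vertices of $V_j$ that are pivots of at least $6K$ sampled demands.

The following holds w.o.p. By (2), a dropped vertex is a pivot of fewer than $A$ remaining demands, and a kept vertex is a pivot of at least $A/8$. Every remaining demand has at most $K/\pi_j$ pivots in $V_j$. Hence $|V_{j+1}|A/8\le mK/\pi_j$, which gives $\pi_{j+1}|V_{j+1}|\le16Km/A$. Each round therefore makes $O(K(1+m/A))$ scans. The last round scans every vertex that has not been dropped. □

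### A.3 Serving a fraction of the demands

For $C\ge n$, put

$$s=C^{1/3},\qquad S=n/s^2,\qquad R=n/s,\qquad Q=ns^2.$$

We will use $S\le s$, $sS=R$, $CS=ns$ and $CR=Q$.

**Lemma 2.** *Let $K^4s^2\le a\le n$. Let $U$ be a set of demands in which each vertex is the source of at most $a$ demands and the sink of at most $a$. Call $\ell$ admissible if every vertex is a pivot of at most $aS$ demands and some set of at most $C$ arcs serves at least $na/K$ demands. There is a randomized algorithm with at most $K^9Q$ queries whose queried arcs serve at least $na/(4K)$ demands in expectation, for every admissible $\ell$.*

*Proof.* There are finitely many inputs and deterministic algorithms. By the minimax theorem, it suffices to achieve the bound when $\ell$ is drawn from an arbitrary known distribution on admissible inputs. For each $\ell$, fix an arc set $H$ as in the statement. Put

$$\rho=K^4/S\le1,\qquad\delta=\frac1{K^6R}.$$

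The hypotheses give $s\ge S\ge K^4$, $\rho a/s\ge K^8$, $Q\le na/K^4$ and $|U|\le na$. Admissibility gives

$$\sum_{(x,y)\in U}|\mathrm{Piv}(x,y)|\le naS. \tag{3}$$

**Predictions.** The *state* consists of the random choices and answers so far. For a pair $e$, let $\lambda(e)$ be the smallest value with $\Pr[\ell(e)\le\lambda(e)\mid\text{state}]\ge3/4$. Call $e$ *surprising* if $\ell_H(e)<\lambda(e)$. Queried pairs are never surprising. The *predicted pivots* of a demand are

$$P(x,y)=\{v:\lambda(x,v)+\lambda(v,y)<t(x,y)\}.$$

Given the state, each of them is a true pivot with probability at least $1/2$.

To *settle* the state, repeatedly query any unqueried pair whose conditional probability of being surprising, or of belonging to $H$, exceeds $\delta$. The predictions are updated after every query.

Queries of the second kind number at most $C/\delta$ in expectation, because at most $C$ of them belong to $H$.

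For the first kind, let $\widehat H$ be $H$ together with its arc lengths. Its entropy is at most $CK$ nats. The event $\ell(e)\ge\lambda(e)$ has conditional probability greater than $1/4$. It is impossible under every value of $\widehat H$ for which $e$ is surprising. For those values, the law of $\ell(e)$ given $\widehat H$ and the state has relative entropy at least $\ln(4/3)>1/4$ from its law given the state alone. The answer thus carries at least $\delta/4$ conditional mutual information about $\widehat H$. By the chain rule, the whole run makes at most $4CK/\delta$ such queries in expectation.

All settling therefore costs $O(K^7Q)$ in expectation.

**Sampling.** Put $r=\lceil\rho n\rceil$ and consider this process.

1. Put each vertex into $B$ independently with probability $\rho$. Scan $B$ and settle, obtaining the state $\sigma_0$.
2. For $\tau=1,\dots,r$, scan an independent uniform vertex $z_\tau$ and settle, obtaining $\sigma_\tau$.

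The algorithm runs it up to $\sigma_{\tau^*}$, where $\tau^*$ is independent and uniform in $\{0,\dots,r-1\}$. The scans cost $O(K^4Q)$ in expectation. Unless indexed by $\tau$, predictions and surprises refer to $\sigma_{\tau^*}$.

**Splitting the paths.** The definitions in this step depend only on $\ell$. Fix a simple shortest path in $H$ for every demand that $H$ serves. Call $(x,v)$ *source-heavy* if $v$ lies on at least $a/s$ of the paths starting at $x$. Define *sink-heavy* pairs $(v,y)$ in the same way. By admissibility, each $v$ has at most $R$ source-heavy pairs $(x,v)$ and at most $R$ sink-heavy pairs $(v,y)$.

Let $\Pi(\ell)$ contain every source-heavy pair $(x,p)$ together with all $(x,v)$ for $(p,v)\in H$. Let it also contain every sink-heavy pair $(q,y)$ together with all $(v,y)$ for $(v,q)\in H$. Then

$$|\Pi(\ell)|\le2R(n+C)\le4Q.$$

Call a set of demands *small* if its expected size is $O(na/K^2)$. We disregard the at most $2na/s$ served demands for which $(x,x)$ is not source-heavy or $(y,y)$ is not sink-heavy. On each other path, let $p$ be the last vertex with $(x,p)$ source-heavy, and let $q$ be the first vertex at or after $p$ with $(q,y)$ sink-heavy. Thus $(x,v)$ is not source-heavy for $v$ in the subpath $(p,q]$, and $(v,y)$ is not sink-heavy for $v$ in $[p,q)$. We use only these properties, which are symmetric under reversing all arcs.

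Call a demand *ready* if its path has a subpath from $v$ to $v'$, possibly with $v=v'$, such that:

- all arcs of the subpath have been queried;
- $(x,v)$ and $(v',y)$ belong to $\Pi(\ell)$ and are not surprising.

We show that all but a small set of the demands served by $H$ are ready.

**Two consequences of settling.** The expected number of surprising pairs is at most $\delta n^2$, and $\delta n^2a/s=na/K^6$. This gives the first consequence.

(L) *Outside a small set of demands, every vertex $v$ of the path has this property: if $(x,v)$ is surprising it is source-heavy, and if $(v,y)$ is surprising it is sink-heavy.*

The second handles heavy pairs. Let $G$ be a set of the demands under consideration that depends only on $\ell$.

(H) *Suppose that the state determines a set $\Lambda$ of triples with $\mathbb E|\Lambda|=O(K^2R\rho na)$. Suppose also that the expected number of demands in $G$ with $y\in B$ and $(x,y,p)\notin\Lambda$ is $O(\rho na/K^2)$. Then the demands in $G$ with $(x,p)$ surprising form a small set.*

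To prove (H), note that the expected number of such demands with $y\in B$ is at most

$$\delta\,\mathbb E|\Lambda|+O(\rho na/K^2)=O(\rho na/K^2).$$

Partition $G$ into classes according to $(x,p)$. Surprising classes of size below $a/s$ contribute at most $na/K^6$ in expectation. The classes are independent of $B$, and the sinks within a class are distinct. By (2), w.o.p. every other class has at least a $\rho/4$ fraction of its sinks in $B$. Multiplying the displayed bound by $4/\rho$ proves (H).

**Case 1: some vertex lies strictly between $p$ and $q$.** Let $v$ be the successor of $p$ and $v'$ the predecessor of $q$. By (L), outside a small set, every vertex $u$ from $v$ to $v'$ has $(x,u)$ and $(u,y)$ unsurprising, and hence belongs to $P(x,y)$.

By (3), $\mathbb E\sum|P(x,y)|\le2naS$, so the demands with $|P(x,y)|>K^2S$ form a small set. For any other demand, the conditional probability that $P(x,y)^2$ contains an unqueried arc of $H$ is at most $\delta K^4S^2\le K^{-2}$. All but a small set of the demands in this case are therefore ready.

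**Case 2: $p=q$.** Let $\Lambda$ consist of the triples $(x,y,v)$ such that $(x,y)\in U$, $y\in B$, and $v$ is a pivot of at least $\rho a/(4s)$ demands $(x',y)$ with $x'\in B$. The scans of $B$ determine $\Lambda$. By (3),

$$\mathbb E|\Lambda|\le a\cdot\frac{4s}{\rho a}\cdot\rho^2naS=4R\rho na.$$

Since $(p,y)$ is sink-heavy, (2) shows that w.o.p. $\Lambda$ contains $(x,y,p)$ for all demands of this case with $y\in B$. By (H) and its reversal, both $(x,p)$ and $(p,y)$ are unsurprising outside a small set. These demands are ready with $v=v'=p$.

**Case 3: $q$ is the successor of $p$.** Let $f(p,q)$ be the number of demands of this case with the arc $(p,q)$. A source or sink is *dominant* for the arc if it belongs to more than $f(p,q)/S$ of them. At most $CS^2\le Q$ demands have both a dominant source and a dominant sink, which is a small set.

Let $G$ be the set of demands of this case whose source is not dominant. We show that $(x,p)$ is unsurprising outside a small subset of $G$. By (L), these demands are then ready with $v=v'=p$. Demands with a non-dominant sink are handled by reversal.

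Put $\theta=1/(K^2s)$ and

$$\Lambda_\tau=\{(x,y,v):(x,y)\in U,\ y\in B,\ \Pr[v\in\mathrm{Piv}(x,y)\mid\sigma_\tau]\ge\theta\}.$$

By (3), $\mathbb E|\Lambda_\tau|\le\rho naS/\theta=K^2R\rho na$. We verify the other hypothesis of (H) for $\Lambda_{\tau^*}$.

If $y\in B$, then $(q,y)$ has been queried, so $q\in P(x,y)$ unless $(x,q)$ is surprising. The pair $(x,q)$ is not source-heavy, so w.o.p. it accounts for at most $3\rho a/s$ demands of $G$ with sink in $B$. These exceptions number $O(\rho na/K^6)$ in expectation. It remains to bound $\mathbb E|D_{\tau^*}|$, where

$$D_\tau=\{(x,y)\in G:\ y\in B,\ q\in P_\tau(x,y),\ (x,y,p)\notin\Lambda_\tau\}.$$

Let $M$ be the largest number of demands with sink in $B$ that share a true pivot. For fixed $\ell$ and a fixed pivot, this number is a sum of independent terms of size at most $a$, with mean at most $\rho aS=K^4a$. So (2) gives $\mathbb EM\le4\rho aS$. Define $M_\tau$ in the same way for the pivots predicted at $\sigma_\tau$. Then $M_\tau\le2\,\mathbb E[M\mid\sigma_\tau]$, and hence $\mathbb EM_\tau\le8\rho aS$.

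For $u,v\in V$, let $Y_\tau(u,v)$ count the demands $(z,y)\in U$ with $z=z_{\tau+1}$ and $y\in B$ such that

$$v\in P_\tau(z,y),\qquad(z,y,u)\notin\Lambda_\tau,\qquad u\in\mathrm{Piv}(z,y).$$

This count is determined by $\sigma_{\tau+1}$, and $\mathbb E[Y_\tau(u,v)\mid\sigma_\tau]\le\theta M_\tau/n$. By (2), w.o.p. the following holds simultaneously for all $u,v$ and all positive integers $h\le2n^2$:

$$\sum_{\tau<r}\min\{Y_\tau(u,v),h\}\le\frac{2\theta}{n}\sum_{\tau<r}M_\tau+hK. \tag{4}$$

For $(p,q)\in H$, take $h=\lceil2\rho f(p,q)/S+K\rceil$. By non-dominance and (2), w.o.p. no source has more than $h$ demands in $G$ with this arc and with sink in $B$. Every demand of $D_\tau$ with this arc and source $z_{\tau+1}$ is counted by $Y_\tau(p,q)$. Summing (4) over $H$ thus bounds

$$\sum_{\tau<r}\big|\{(x,y)\in D_\tau:x=z_{\tau+1}\}\big|.$$

This sum has expectation $(r/n)\,\mathbb E|D_{\tau^*}|$, because $z_{\tau+1}$ is independent of $(\ell,\sigma_\tau)$. Using $r/n\ge\rho$ and $\sum f(p,q)\le na$, we obtain

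$$\mathbb E|D_{\tau^*}|\le16C\theta\rho aS+\frac{2Kna}{S}+\frac{3CK^2}{\rho}=O(\rho na/K^2).$$

For the three terms, use $CS=ns$, $1/S=\rho/K^4$, and $C/\rho=\rho CS^2/K^8\le\rho na/K^8$, respectively. This verifies (H).

**Using the predictions.** The three cases show that the expected number of ready demands is at least $na/K-O(na/K^2)$. The algorithm now draws $\ell'$ from the conditional distribution given its state, independently of $\ell$, and queries the at most $4Q$ pairs of $\Pi(\ell')$.

The expected number of demands that are ready for $\ell'$ is the same as for $\ell$. Consider one of them. Its subpath from $v$ to $v'$ has been queried, so it has the same length under both functions. This length plus $\lambda(x,v)+\lambda(v',y)$ is less than $t(x,y)$. Given the state and $\ell'$, the inequalities $\ell(x,v)\le\lambda(x,v)$ and $\ell(v',y)\le\lambda(v',y)$ hold together with probability at least $1/2$. In that event, the queried arcs serve the demand.

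The expected number of queries is $O(K^7Q)$. Stopping after $K^9Q$ queries loses $O(na/K^2)$ served demands in expectation, by Markov's inequality. For large $K_0$, at least $na/(4K)$ remain. □

### A.4 Proofs of the upper bounds

*Proof of Proposition 2.* Take two copies $x^+,x^-$ of every point, and put

$$\ell(x^+,y^+)=\ell(x^-,y^-)=d(x,y),\qquad\ell(x^+,y^-)=-d(x,y),\qquad\ell(x^-,y^+)=\infty.$$

This is a length function on $n_0=2N$ vertices, and each query costs at most one evaluation. A given pair becomes the demand $(x^+,y^-)$ with threshold $-t(x,y)$. A finite path for this demand crosses between the copies exactly once. By (1), the $6|H|$ finite arcs arising from $H$ serve it exactly when $L_H(x,y)>t(x,y)$. Likewise, if queried arcs serve it, then $L_F(x,y)>t(x,y)$.

If $m\le n_0$, query all demands. Otherwise put $a=\lceil m/n_0\rceil\le n_0$. Divide the demands of each source into groups of at most $a$, and give every group its own duplicate of the source. Do the same for sinks. A duplicate has the same lengths as its original. There are now $n\le5n_0$ vertices, and $m\le na\le10m$. Joining each duplicate to its original by one arc of length zero turns $H$ into a set $H'$ of at most $C'=14C$ arcs that serves the corresponding demands. Define $s,S,Q$ from $n$ and $C'\ge n$.

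If $a<K^4s^2$, query all $m\le K^4Q$ demands. Otherwise apply Lemma 1 with $A=aS$, aborting if it exceeds its bound of $O(K^2Q)$ queries. Then apply Lemma 2 to the unserved demands $12K^2$ times in succession.

As long as $H'$ serves at least $na/K$ remaining demands, the input is admissible, and a run removes at least $na/(4K)$ demands in expectation. At most $na$ demands can be removed. From any starting point, the expected number of runs until this condition ends is therefore at most $4K$. Each block of $12K$ runs ends it with probability at least $2/3$. After $K$ blocks, w.o.p. $H'$ serves fewer than $na/K\le10m/K$ remaining demands. □

*Proof of Theorem 1.* Suppose first that an upper bound $C$ is known. Let $F$ contain all pairs evaluated so far, and call a pair of $U$ *open* if it is unevaluated and $L_F\le t$. Applying Proposition 2 to $m$ open pairs leaves at most $C+10m/K$ of them open. After $O(\log N)$ applications, $O(C)$ remain, and we evaluate them. Then $F$ is a certificate and determines the answer.

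For unknown $C$, try $N,2N,4N,\dots$, each with its corresponding budget, and stop only when no open pair remains. Once the guess exceeds $N^{3/2}$, evaluate all pairs. The first sufficient guess fails with probability less than $N^{-2}$, which gives the expected bound. □

**Lemma 3 (simultaneous selection).** *Consider $g\le N$ disjoint groups of ordered pairs. Each pair has a weight in $\mathcal D$ that is at least its distance and is known once the pair is evaluated. For a given $j$, let $t_i^*$ be the $j$-th smallest weight in group $i$. Let $N\le C\le N^{3/2}$ be given, and suppose that some $H$ with $|H|\le C$ has this property: every pair of group $i$ belongs to $H$ or satisfies $L_H>t_i^*$. Then $K^{O(1)}NC^{2/3}$ evaluations find, in every group $i$, all pairs of weight at most $t_i^*$. The procedure never errs, and it reports failure with probability at most $e^{-K/3}$.*

*Proof.* Call a pair *$t$-open* if it is unevaluated and $L_F\le t$. These sets only shrink.

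To *finish* a group, repeatedly evaluate its unevaluated pair with the smallest $L_F$. Stop when $j$ evaluated pairs have weights below $L_F$ of every unevaluated pair. This stopping condition proves the answer, and it holds once no $t_i^*$-open pair remains. Finishing therefore evaluates only $t_i^*$-open pairs.

Put $\beta=KC/g$. We *test* thresholds $t_1,\dots,t_g$ as follows. Start with $m=N^2$, and repeat these steps while $m>\beta$:

1. Apply Proposition 2 to the $t_i$-open pairs of all groups not yet rejected in this test. There are at most $gm$ such pairs.
2. Reject each group with more than $m/2$ such pairs left, and halve $m$.

A group that is never rejected is *accepted*, and it has at most $\beta$ pairs that are $t_i$-open. After step 1, the participating groups with $t_i\le t_i^*$ have at most $2C+10gm/K\le12gm/K$ open pairs in total. Hence step 2 rejects at most $24g/K$ of them. Call these rejections *false*.

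Run a binary search over $\mathcal D$ for every group, using at most $b+1$ simultaneous tests. Acceptance raises the lower end, and rejection lowers the upper end, starting from $-\infty$ and $+\infty$. At most $O((b+1)g\log N/K)\le g/2$ groups ever suffer a false rejection.

For any other group, the final upper end exceeds $t_i^*\in\mathcal D$. The adjacent lower end is therefore an accepted value of at least $t_i^*$, and the group can be finished with at most $\beta$ evaluations. We attempt this for every group, at total cost $KC$, and repeat with the unfinished groups. After $O(\log N)$ repetitions, none remain. A union bound over the $K^{O(1)}$ uses of Proposition 2 gives the failure probability. □

*Proof of Theorem 2.* Let $H$ be a smallest certificate, so every pair outside $H$ has $L_H>\mathrm{dc}$.

Apply Lemma 3 to the groups $\{(x,y):y\ne x\}$, with weights $d$ and $j=\mu$. Its hypothesis holds because $\mathrm{dc}(x,y)\ge\kappa(x)$. This gives all core distances.

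Next run Borůvka's algorithm with a fixed order for breaking ties. In each of its $O(\log N)$ rounds, apply Lemma 3 to the groups $A\times(X\setminus A)$ for the current components $A$, with weights $w$ and $j=1$. The hypothesis holds because every path from $x\in A$ to $y\notin A$ leaves $A$, so $\mathrm{dc}(x,y)$ is at least the smallest weight in the group. We obtain an exact MST and hence $\mathrm{dc}$.

Finally, Theorem 1 with $t=\mathrm{dc}$ lists the links and returns a certificate. An unknown $C$ is handled by doubling as before. □

### A.5 Proof of the lower bounds

**The metrics.** Take four *columns* $I,J,J',I'$ of $n$ points each. Divide every column into $k$ blocks of $a=n/k$ points. Point $j$ of block $i$ has height $16ai+2j$, and distances within a column are differences of heights. A block has diameter less than $2a$, different blocks are more than $14a$ apart, and a column has diameter less than $18n$.

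Add one-point columns $c,c'$. With $W=100n$, place $I,c,J$ on the left at positions $0,W,2W$, and $J',c',I'$ on the right at $7W,8W,9W$. A last point $o$ has distance $5W-1$ from all others. The distance between points of different columns is their difference of positions plus an offset:

| Pair | Offset |
|---|---|
| same side, designated *attached* | $0$ |
| same side, otherwise | $2$ |
| in $J\times J'$, different block indices | $8a$ |
| other pair across the sides, designated *short* | $-2$ |
| other pair across the sides, not short | $0$ |

Only pairs in $I\times J$ or $J'\times I'$ can be attached. We require:

(∗) *If $u,v,z$ lie in different columns with $v$ in the middle, $uv$ is attached and $vz$ is short, then $uz$ is short.*

These distances form a metric. For two points in one column, their offsets to a third point differ by at most $2$ within a block and at most $8a+2$ otherwise, which is at most their distance. For three different columns, we only need the outer offset to be at most the sum of the other two. This is immediate within one side. Across the sides, the outer offset is at most zero, and (∗) excludes the only possible violation. Triangles through $o$ are valid because all distances are below $2(5W-1)$.

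The space is a union of seven subsets of lines, so its doubling dimension is bounded.

Call a pair in $J\times J'$ *critical* if its block indices agree. A *yes-instance* has no short critical pair. Since $a>\mu$, the core distances are at most $2\mu$ in the large columns, $W+2$ at $c,c'$, and $5W-1$ at $o$. In a yes-instance, $\mathrm{dc}$ equals $W+2$ between columns of the same side and $5W-1$ across the sides. All yes-instances have the same $O(n)$ links, so they share an MST.

We give the algorithm this tree and $\varepsilon=5W-2$. Its clusters are the two sides, with $o$ as noise. If a critical pair is short, the core distances and tree weights remain exact, but the two clusters merge.

**The common part of the certificates.** Take all links, the extreme pair of each column, one pair between every two columns, and one pair between each block of $J$ and each block of $J'$. These are $O(n+k^2)$ pairs, and they include all consecutive pairs in each column.

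Within a column, they give $L_H=d$. Between columns, they give $L_H$ at least the difference of positions minus $40n$. For non-critical pairs in $J\times J'$, they give $L_H\ge5W+4a$. This handles every non-critical pair. It remains to prove $L_H\ge5W$ for the critical pairs. The result is a certificate for the hierarchy and also for the check.

*Proof of Theorem 3(a).* Divide each block of $J$ and $J'$ into *classes* of $k$ points. Attach all points of a class of $J$ to one uniformly random point of $I$, independently for the classes. Do the same for $J'$ and $I'$. No pair is short.

Add the $2n$ attached pairs to the certificate. For every class of $J$ and class of $J'$ with the same block index, add the pair of points to which they are attached. This adds at most $k(n/k^2)^2=n^2/k^3$ pairs. Every critical pair now has $L_H\ge9W-2W-2W=5W$, so $C=O(n^2/k^3)$.

To obtain a no-instance, choose a uniform critical pair $(x,y)$, make it short, and detach $x$ and $y$. Condition (∗) holds, and only three distances change. Run the algorithm on both instances with the same random choices. With probability at least $1/3$, its run on the yes-instance must evaluate a changed pair.

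Let $Z$ be the number of evaluations in that run. Call a class *exposed* if one of its attached pairs is evaluated. At most $2Z/n$ classes are tested against $n/2$ or more points of their outer column. Until then, each test of an unexposed class succeeds with conditional probability at most $2/n$. Thus at most $4\,\mathbb EZ/n$ classes are exposed in expectation.

There are $n^2/k$ critical pairs and $n/k$ classes per side, and the run is independent of $(x,y)$. Therefore

$$\frac13\le\frac{\mathbb EZ}{n^2/k}+\frac{4\,\mathbb EZ/n}{n/k}=\frac{5k\,\mathbb EZ}{n^2}.$$

Some yes-instance thus requires at least $n^2/(15k)$ expected evaluations. □

*Proof of Theorem 3(b).* Take $k=1$ and $\pi=\sqrt{6\ln n/n}$. Attach each pair of $I\times J$ independently with probability $\pi$. Independently declare each pair of $I\times J'$ *long* with probability $\pi$, and make the other pairs of $I\times J'$ short. There are no other attached or short pairs, so (∗) holds.

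With probability $1-O(n^{-4})$, the instance is *typical*:

- every critical pair $(x,y)$ has a point $p\in I$ with $px$ attached and $py$ long;
- every $p\in I$ has at most $2\pi n$ attached pairs and at most $2\pi n$ long pairs.

In a typical instance, adding all attached and long pairs gives $L_H\ge7W-2W=5W$ on critical pairs. Hence $C=O(n^{3/2}\sqrt{\log n})$.

For a no-instance, choose a uniform critical pair $(x,y)$, make it short, and detach $x$ from every $p$ for which $py$ is long. This preserves (∗).

Let $Z\le N^2$ be the number of distinct pairs evaluated on the yes-instance. In expectation, at most $\pi\,\mathbb EZ$ of them are attached. In a typical instance, each attached pair changes for at most $2\pi n$ choices of $(x,y)$. As in (a),

$$\frac13\le\frac{(1+2\pi^2n)\,\mathbb EZ}{n^2}+O(n^{-4}),$$

so $\mathbb EZ=\Omega(n^2/\log n)$. Atypical instances contribute $o(1)$ to this expectation, so the bound holds on some typical instance. □
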